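# Same Function, Different Conditioning: Quantitative Rigidity of Single-Qubit Re-Uploading Circuits on Every QSP Branch

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-qubit re-uploading circuit with $E$ encoding gates realises a typical function in $4^E$ inequivalent ways, its quantum signal processing (QSP) branches. Poppel et al. (2026) proved that near a point of full rank the function determines the gates up to gauge, and hence determines the conditioning of the Jacobian $J$. We determine this dependence. To each branch we attach an explicit margin $\delta$ and prove $c\,\delta^8/\sqrt{E+1}\le\sigma_{\min}(J)\le64\,\delta$ for all gates. Rigidity holds within distance $\delta$, and it is stable under changes of the function with constants independent of $E$. We also compute $\det JJ^\top$ in closed form, which gives the exact law of the branch under Haar-random gates. Conditionally on the function, the branch is balanced with high probability. For exponentially decaying spectra it is exponentially ill-conditioned, while the extreme branches of the same function are polynomially conditioned. With two or more inputs, almost every circuit is globally rigid up to at most four symmetries, and its conditioning depends on the function alone.

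## 1 Introduction

Gradient descent often fails to train a single-qubit re-uploading circuit from random gates, although the circuit can represent the target. Poppel et al. (2026) trace this to rigidity. Their main theorem (Theorem 4.1) assumes that $J$ has full rank and that the two end gates are not both aligned with the encoding axis. It concludes that, in some neighbourhood, all gates with the same function are gauge rotations of each other and have the same $JJ^\top$.

That theorem does not identify the points of full rank, the size of the neighbourhood, or the size of the singular values. That Haar gates select balanced branches, and that these are worse than the extreme branches of the same function, are experimental findings of their paper. The case of several inputs is left open there. We make three contributions.

1. We prove a rigidity theorem for all gates (Theorem 4.1). It gives a necessary and sufficient condition for rigidity, two-sided bounds on $\sigma_{\min}(J)$, an explicit radius, a degree-independent stability estimate, and the determinant of $JJ^\top$.
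2. We find the law of the branch given the function under Haar gates (Theorem 5.1). It proves that Haar starts are balanced, and it separates the conditioning of different realisations of one function (Corollary 5.2).
3. We prove that with several inputs rigidity is global for almost all gates, for every order of the encoding (Theorem 6.1).

## 2 Related work

*Rigidity and branches.* Haah (2019) and Motlagh and Wiebe (2024) recover gates from polynomials by layer stripping. Wang, Dong and Lin (2022) classify the solutions of symmetric QSP by root choices, and prove local strong convexity for targets of norm $O(1/E)$. Besides their rigidity theorem, Poppel et al. show that a branch without full flips is one gauge orbit, which we restate as Lemma A.1. They bound one factor of $J$ on the extreme branches and the other near the no-flip point.

*Stability of phase factors.* For the outer solution of symmetric QSP and targets bounded by $1-\eta$, Alexis et al. (2024) bound the change of each phase by $1.6\,\eta^{-3}$ times the $L^2$ change of the target. The analysis of Ni and Ying (2026) also assumes outerness. Without it, Ni et al. (2025, Theorems 6.2 and 6.3) obtain Lipschitz constants that depend on the length. Theorem 4.1(iii) is a length-independent estimate on every branch of positive margin, with worse exponents than in the outer case. Our Lemma A.3 builds on the separation of the two halves of a circuit by Hardy projections, as in Alexis, Mnatsakanyan and Thiele (2023). A solution of the corona problem replaces their division by an outer function.

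*Other tools.* That the Jacobian of polynomial multiplication is a resultant is classical. Concentration of the branch count rests on a theorem of Borcea and Brändén (2008). Deducing uniqueness from irreducibility is the standard idea of multidimensional phase retrieval (Hayes, 1982).

## 3 Setting

**Circuit.** Let $E\ge1$, $\mathbf W=(W_0,\dots,W_E)\in\mathrm{SU}(2)^{E+1}$ and $R_X(x)=e^{-ixX/2}$. Put
$$U(x)=W_ER_X(x)\cdots R_X(x)W_0,\qquad f=\langle0|U^\dagger ZU|0\rangle=\sum_{|k|\le E}c_kw^k,\qquad w=e^{ix}.$$
Let $\mathcal T_E$ be the real trigonometric polynomials and $\mathcal P_E$ the complex polynomials of degree at most $E$, both with the norm of $L^2(dx/2\pi)$. Gates move by $\dot W_l=W_l\Theta_l$, where $\Theta_l=i\theta_l\cdot(X,Y,Z)$ and $\theta_l\in\mathbb R^3$. The Jacobian is $J:\theta\mapsto\dot f\in\mathcal T_E$, and $\sigma_{\min}$ is its $(2E+1)$-th singular value. These are the conventions of Poppel et al. The letters $c,C,C_0,C_1$ denote positive absolute constants.

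**Branches.** Let $P_\pm$ project onto the eigenvectors $|\pm\rangle$ of $X$. Put $\Lambda(w)=P_++wP_-$ and $p^\#(w)=w^E\overline{p(1/\bar w)}$. Then
$$M(w):=W_E\Lambda\cdots\Lambda W_0=e^{iEx/2}U=\begin{pmatrix}a&-b^\#\\ b&a^\#\end{pmatrix},\qquad aa^\#=w^E\frac{1+f}2,\quad bb^\#=w^E\frac{1-f}2,$$
with $a,b\in\mathcal P_E$. The *branch* is the pair $(a,b)$ up to two unit factors. Each function has finitely many branches. The *counts* $k_a,k_b$ are the numbers of zeros of $a,b$ in the open unit disc. When $\|f\|_\infty<1$, a branch is *extreme* if $k_a,k_b\in\{0,E\}$. The *no-flip product* is
$$\Pi=\prod_{l=1}^{E-1}|\langle+|W_l|+\rangle|^2=\|M(0)\|_F^2 .$$

We regard elements of $\mathcal P_E$ as binary forms of degree $E$, so zeros at infinity count. For $p\in\{a,b\}$ let $d_p=\deg\gcd(p,p^\#)$ and $R_p=|\mathrm{Res}(p,p^\#)|$.

**Gauge rotations.** With $A_0=A_{E+1}=Z$ and $A_1=\dots=A_E=X$, these are the maps $W_l\mapsto e^{is_{l+1}A_{l+1}}W_le^{-is_lA_l}$. The *inner* angles $s_1,\dots,s_E$ preserve $M$. The two *outer* angles multiply $a$ and $b$ by arbitrary unit factors. All are isometries that preserve $f$, so they preserve $JJ^\top$. The Gram matrix $T$ of their generators is tridiagonal:
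$$s^\top Ts=\sum_{l=0}^E\bigl(s_l^2+s_{l+1}^2-2\gamma_ls_ls_{l+1}\bigr),\qquad\gamma_l=\tfrac12\operatorname{tr}(A_{l+1}W_lA_lW_l^\dagger).$$
Hadamard's inequality gives $\det T\le2^E$.

## 4 Rigidity on every branch

The conditioning is governed by how close $a$ or $b$ comes to sharing a zero with its own reflection.

**Definition 4.1 (Margin).**
$$\delta=\min_{p\in\{a,b\}}\ \min_{|w|\le1}\ \sqrt{|p(w)|^2+|p^\#(w)|^2}.$$

The margin depends only on the branch, and $\delta>0$ exactly when $R_aR_b\neq0$. Evaluation at $0$ and on the circle gives $2\delta^2\le\Pi$ and $\delta^2\le1-\|f\|_\infty$. On an extreme branch one of $p,p^\#$ has no zero in the closed disc, so the minimum modulus principle gives
$$\delta^2\ge(1-\|f\|_\infty)/2.\tag{1}$$

**Theorem 4.1 (Quantitative rigidity).** *The following hold for every $E\ge1$ and all gates $\mathbf W$.*

*(i) The gates near $\mathbf W$ that realise $f$ are all gauge rotations of $\mathbf W$ if and only if $\Pi>0$. If $\Pi>0$ and $f\not\equiv\pm1$, then $\operatorname{rank}J=2E+1-d_a-d_b$.*

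*(ii) The smallest singular value satisfies*
$$\frac{c\,\delta^8}{\sqrt{E+1}}\le\sigma_{\min}(J)\le64\,\delta .$$

*(iii) Let $\delta>0$. Every $\mathbf W'$ that realises $f$ and has $\sup_x\|U'(x)-U(x)\|<\delta$ is a gauge rotation of $\mathbf W$. Every $g\in\mathcal T_E$ with $\|g-f\|_\infty\le c\,\delta^4$ is realised by gates $\mathbf W'$ of margin at least $\delta/2$ with*
$$\max_l\|W_l'-W_l\|\le C\delta^{-8}\|g-f\|_2 .$$

*(iv) $\det JJ^\top=2^{6E+2}\,\det T\;R_a^2R_b^2$.*

*Proof sketch.* The corona theorem gives bounded analytic $y_1,y_2$ with $y_1a+y_2a^\#=1$. We use them twice: to recover the motion of $(a,b)$ from that of $f$, and to recover the motion of each partial product from that of $M$. The second step treats each cut of the circuit separately, so nothing accumulates over the layers. For (iv) we compute the Haar density of $f$ in two ways. Full proof: Appendices A.1–A.5.

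By (ii), full rank is equivalent to $\delta>0$, so (iii) contains the theorem of Poppel et al. Their hypothesis on the end gates is redundant, and by (i) rigidity also holds at every singular point with $\Pi>0$. By (ii), $1/\sigma_{\min}$ grows polynomially along a family of circuits if and only if $1/\delta$ does.

Part (iv) lets us compare branches exactly. If $\|f\|_\infty<1$, write
$$w^E\frac{1+f}2=G\prod_{j=1}^E(w-r_j)(1-\bar r_jw),\qquad|r_j|<1,\qquad G=\exp\int\log\frac{1+f}2\,\frac{dx}{2\pi}\le1 .$$
Up to a unit factor, $a=\sqrt G\prod_{j\in S}(w-r_j)\prod_{j\notin S}(1-\bar r_jw)$ for a set $S$ of size $k_a$. Multiplying the resultants of the linear factors gives
$$R_a=R(S):=G^E\prod_{j,k\in S}|1-r_j\bar r_k|\prod_{j,k\notin S}|1-r_j\bar r_k|\prod_{j\in S,\,k\notin S}|r_j-r_k|^2.\tag{2}$$
Hence $R(S)/R(\emptyset)=\prod_{j\in S,k\notin S}\bigl|\frac{r_j-r_k}{1-r_j\bar r_k}\bigr|^2$. Every factor is below one, so the factor $R_a^2R_b^2$ in (iv) is largest exactly on the extreme branches.

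## 5 Why Haar gates select bad branches

Almost every $f$ with $\|f\|_\infty<1$ has $c_E\ne0$ and simple roots, hence $4^E$ branches. Let $\Gamma=\bigl((1-r_j\bar r_k)^{-1}\bigr)_{j,k}$, with principal submatrices $\Gamma[S]$.

**Theorem 5.1 (Law of the branch).** *Let the gates be independent and Haar distributed. For almost every $f$ with $\|f\|_\infty<1$:*

*(i) Each branch contributes $[2(8\pi)^ER_aR_b]^{-1}$ to the density of $f$. Given $f$, the root choices of $a$ and $b$ are independent, and*
$$\Pr(S\mid f)\propto\det\Gamma[S]\,\det\Gamma[S^c].$$

*(ii) Given $f$, each of $k_a,k_b$ is distributed as a sum of $E$ independent Bernoulli variables, with total mean $E/2$. In particular $\Pr(|k_a-E/2|\ge t\mid f)\le2e^{-2t^2/E}$, and the branch is extreme with probability at most $4^{1-E}$.*

*(iii) Let $1\le m\le E/2$ be an integer and $\epsilon^2=\sum_{k=E-m+1}^E|c_k|^2$. With conditional probability at least $1-2^{-2E-1}$,*
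$$\sigma_{\min}(J)\le(\det JJ^\top)^{1/(4E+2)}\le8E\,\epsilon^{(m-1)/(2E+1)}.$$

*Proof sketch.* The weight of a branch is inversely proportional to its resultants. Cauchy's determinant turns the generating function of $k_a$ into a mixed determinant, which has only real zeros. Small top coefficients force many $r_j$ towards $0$, and separating these roots makes (2) small. Full proof: Appendices A.5 and A.6.

The conditional statements also hold for every law whose density with respect to Haar measure depends only on $f$. This includes the Gibbs law $e^{-\beta L(f)}$ of any loss at any temperature.

**Corollary 5.2 (Separation at a fixed function).** *Let $E\ge17$ and $m=\lfloor E/2\rfloor$. For almost every $f$ with $\|f\|_\infty<1$, the extreme branches have $\sigma_{\min}\ge c(1-\|f\|_\infty)^4/\sqrt E$. A Haar-random realisation of the same $f$ has $\sigma_{\min}\le8E\epsilon^{1/5}$ with probability at least $1-2^{-2E-1}$.*

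*Proof.* Combine (1) with Theorem 4.1(ii), and use $(m-1)/(2E+1)\ge1/5$ in Theorem 5.1(iii). ∎

For exponentially decaying coefficients, $\epsilon$ is exponentially small in $E$.

**Balance alone is not the obstruction.** Take a full-rank circuit with $E=2$ and $k_a=k_b=1$. Repeat each encoding gate $n$ times, with identity gates in between. This replaces $w$ by $w^n$ and leaves $\delta$ unchanged. The new circuit is exactly balanced, yet its $\sigma_{\min}$ is at least a constant times $n^{-1/2}$.

## 6 With several inputs, rigidity is global

Let $U(\mathbf x)=W_nR_X(x_{i_n})\cdots R_X(x_{i_1})W_0$, where the word $i_1\cdots i_n$ contains each of $d$ inputs. Define $f$, $J$ and gauge rotations as before.

**Theorem 6.1 (Global rigidity).** *Let $d\ge2$. For almost every $\mathbf W$, the gates that realise $f$ form exactly four gauge orbits if the word is a palindrome, and exactly two otherwise. All of them have the same $JJ^\top$.*

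*Proof sketch.* The polynomials $a$ and $b$ are irreducible, so each can only be reflected as a whole. These reflections come from conjugating and transposing the circuit, and transposition reverses the word. Full proof: Appendix A.7.

## 7 Discussion and limitations

The branch count says which side of the circle the roots lie on. The margin says whether the two choices of roots can be told apart, and this is what controls $J$. Haar measure gives more weight to branches with small resultants, so it prefers the realisations of smaller determinant.

*Limitations.* We do not claim that the exponents $8$ and $4$ are optimal. Because of the factor $\sqrt{E+1}$, Theorem 4.1 does not decide whether the gate control measured by Poppel et al. on extreme branches is bounded independently of $E$. At $\Pi=0$ we show that $J$ is singular but do not give its rank. Theorem 5.1(iii) is informative only for rapidly decaying spectra. Our probabilistic results concern initialisation and equilibrium laws, not trajectories of gradient descent.

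## 8 Conclusion

One explicit quantity, the margin of the branch, controls the conditioning of a single-qubit circuit and the range over which it is rigid. Two resultants give the determinant of $JJ^\top$, up to a gauge factor, and the probability of each branch. The dependence of conditioning on the branch is specific to one input: with two or more it disappears for almost all gates.

## References

- M. Alexis, L. Lin, G. Mnatsakanyan, C. Thiele, J. Wang (2024). Infinite quantum signal processing for arbitrary Szegő functions. arXiv:2407.05634.
- M. Alexis, G. Mnatsakanyan, C. Thiele (2023). Quantum signal processing and nonlinear Fourier analysis. arXiv:2310.12683.
- J. Borcea, P. Brändén (2008). Applications of stable polynomials to mixed determinants: Johnson's conjectures, unimodality, and symmetrized Fischer products. *Duke Math. J.* 143. arXiv:math/0607755.
- J. Haah (2019). Product decomposition of periodic functions in quantum signal processing. *Quantum* 3, 190.
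- M. H. Hayes (1982). The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform. *IEEE Trans. Acoust. Speech Signal Process.* 30.
- D. Motlagh, N. Wiebe (2024). Generalized quantum signal processing. *PRX Quantum* 5.
- H. Ni, R. Sarkar, L. Ying, L. Lin (2025). Stable inverse nonlinear fast Fourier transform on SU(2) with applications to quantum signal processing. arXiv:2505.12615.
- H. Ni, L. Ying (2026). Numerical stability of the inverse nonlinear fast Fourier transform on SU(2). arXiv:2612.03446.
- M. Poppel, D. Bucher, M. Zorn, M. Baumann, S. Wölckert, C. Linnhoff-Popien, P. Altmann, J. Stein (2026). Same spectrum, different fate: trainability of single-qubit re-uploading circuits through the lens of quantum signal processing. arXiv:2610.21778.
- S. Treil, B. D. Wick (2005). The matrix-valued $H^p$ corona problem in the disk and polydisk. *J. Funct. Anal.* 226. arXiv:math/0409494.
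- J. Wang, Y. Dong, L. Lin (2022). On the energy landscape of symmetric quantum signal processing. *Quantum* 6, 850.

## Appendix A: Proofs

The proofs follow the order of the main text. We cut the circuit as $M=L_lQ_l$, where
$$L_l=W_E\Lambda\cdots\Lambda W_l,\qquad Q_0=I,\qquad Q_{l+1}=\Lambda W_lQ_l .$$
These matrices are unitary on the circle and contractive in the disc, and $\dot M=\sum_lL_l\Theta_lQ_l$. For a $2\times2$ matrix, $\|\cdot\|$ is the operator norm and $|A|^2=\frac12\operatorname{tr}A^\dagger A$. Matrix $L^2$ norms use $|\cdot|$. Thus $|\Theta_l|=\|\Theta_l\|=|\theta_l|$ and $\|\dot M\|_2^2=\|\dot a\|_2^2+\|\dot b\|_2^2$.

### A.1 Three lemmas

**Lemma A.1 (Layer stripping; Haah, Motlagh–Wiebe, Poppel et al.).** *Every $v=(a,b)^\top\in\mathcal P_E^2$ of unit length on the circle is realised by some gates. If $\Pi>0$, the gates on the same branch form one gauge orbit.*

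*Proof.* Write $v=\sum v_kw^k$. The top coefficient of $v^\dagger v=1$ gives $v_0\perp v_E$. Choose $W_E$ with $W_E^\dagger v_0\in\mathbb C|+\rangle$ and $W_E^\dagger v_E\in\mathbb C|-\rangle$. Then $\Lambda^{-1}W_E^\dagger v\in\mathcal P_{E-1}^2$, and induction gives existence.

For uniqueness, outer rotations reduce to $M'=M$. The range of $M(0)\ne0$ is spanned by $W_E|+\rangle$ and also by $W_E'|+\rangle$. An inner rotation therefore makes $W_E'=W_E$. Cancel $W_E\Lambda$. The remaining product is nonzero at $0$, so we can repeat. ∎

For $0\neq p\in\mathcal P_E$, define the real-linear map $\Delta_p:\mathcal P_E\to\mathcal T_E$ by $\Delta_p\dot p=2\operatorname{Re}(\bar p\dot p)$.

**Lemma A.2 (Readout).** *The kernel of $\Delta_p$ has dimension $d_p+1$. Its range consists of the $u$ for which $\gcd(p,p^\#)$ divides the form $w^Eu$ of degree $2E$. Moreover $\sqrt{\det\Delta_p\Delta_p^\top}=2^{E+1}\|p\|_2R_p$.*

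*Proof.* Let $\Sigma:\mathcal P_E^2\to\mathcal P_{2E}$ be $\Sigma(q_1,q_2)=p^\#q_1+pq_2$. The maps $q\mapsto(q,q^\#)/\sqrt2$ and $u\mapsto w^Eu$ send real orthonormal bases to complex orthonormal bases. In these bases $\Delta_p$ and $\sqrt2\,\Sigma$ have the same matrix.

The kernel of $\Sigma$ consists of the multiples of $(p,-p^\#)/\gcd(p,p^\#)$ by forms of degree $d_p$. By counting dimensions, its range is the set of all multiples of the gcd. This gives the first two claims.

If $R_p\ne0$, the signed maximal minors of $\Sigma$ in the monomial basis form a kernel vector $\mu\,(p,-p^\#)$. Deleting the column of $q_2=w^E$ gives, up to sign, the $w^E$-coefficient of $p^\#$ times the Sylvester determinant. So $|\mu|=R_p$ when $p(0)\neq0$. Cauchy–Binet gives $\det\Sigma\Sigma^\dagger=2\|p\|_2^2R_p^2$, which extends to all $p$ by continuity. Multiply by $2^{2E+1}$. ∎

**Lemma A.3 (From the state to the gates).** *Let $B$ be an analytic matrix function on the disc with $\operatorname{tr}(BM)=1$ and $\sup\|B\|\le K$, where $K\ge1$. Every motion $\theta$ can be changed by inner gauge directions so that*
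$$\max_l|\theta_l|\le4K^2\|\dot M\|_2 .$$

*Proof.* Put $\varepsilon=K^2\|\dot M\|_2$. On the circle let $\eta_l=\dot Q_lQ_l^{-1}$ and $\xi_l=L_l^{-1}\dot L_l$, so that $\xi_l+\eta_l=L_l^{-1}\dot MQ_l^{-1}$. The matrix $\eta_l$ is anti-Hermitian. It is traceless because $\det Q_l=w^l$ for all gates.

*One cut.* Let $\Phi=Q_lBL_l$. It has trace one, so its adjugate is $\Phi'=I-\Phi$. Both have operator norm at most $K$. The following three functions lie in $H^\infty$:
$$\eta_l\Phi=\dot Q_lBL_l,\qquad\Phi'\eta_l=-\operatorname{adj}(\eta_l\Phi),\qquad\Phi\xi_l=Q_lB\dot L_l .$$
The middle identity uses $\operatorname{adj}\eta_l=-\eta_l$. Consequently
$$\eta_l-\Phi(\xi_l+\eta_l)\Phi'=\Phi'\eta_l+\Phi(\eta_l\Phi)-(\Phi\xi_l)\Phi'\in H^\infty .$$
The negative frequencies of $\eta_l$ therefore have norm at most $\varepsilon$. So do the positive ones, since $\eta_l$ is anti-Hermitian. Writing $\eta_l=m_l+\tilde\eta_l$ with $m_l$ the mean, we obtain $\|\tilde\eta_l\|_2\le\sqrt2\,\varepsilon$.

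*The means.* The inner direction $s_l$ adds $is_lX$ to $\eta_l$. It changes neither $\dot M$ nor any other $\eta_j$. We may thus assume that no $m_l$ has an $X$ component. For $l<E$,
$$\eta_{l+1}=\Lambda W_l(\Theta_l+m_l+\tilde\eta_l)W_l^{-1}\Lambda^{-1}.\tag{3}$$
For a constant traceless $A$, the mean of $\Lambda A\Lambda^{-1}$ is a multiple of $X$. Only $\tilde\eta_l$ therefore contributes to $m_{l+1}$, and $|m_{l+1}|\le\sqrt2\,\varepsilon$. As $\eta_0=0$, this gives $\|\eta_l\|_2\le2\varepsilon$ for all $l$.

Now (3) gives $|\Theta_l|\le4\varepsilon$ for $l<E$. Finally $\dot M=W_E(\Theta_E+\eta_E)Q_E$ gives $|\Theta_E|\le3\varepsilon$. ∎

### A.2 The criterion and the rank: Theorem 4.1(i)

Let $\Pi>0$. The branches of $f$ are finitely many disjoint compact subsets of $\mathcal P_E^2$. By continuity, nearby gates with the same function lie on the same branch, and Lemma A.1 applies.

Let $\Pi=0$. Then some middle gate $W_l$ anticommutes with $X$, so $R_XW_lR_X=W_l$. For every $V\in\mathrm{SU}(2)$, the substitution
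$$W_{l-1}\mapsto VW_{l-1},\qquad W_{l+1}\mapsto W_{l+1}W_lV^{-1}W_l^{-1}$$
preserves $U$. As $V$ ranges near $I$, the axis $(W_{l-1}\cdots W_0)^\dagger X(W_{l-1}\cdots W_0)$ fills an open subset of the sphere. Gauge rotations only turn this axis about $Z$. Hence rigidity fails.

For the rank, let $\Pi>0$ and $a,b\neq0$. The four entries of $M$ have no common zero. At $0$ this is $\Pi>0$, at $\infty$ it follows by reflection, and elsewhere it follows from $\det M=w^E$. So $\gcd(a,a^\#)$ and $\gcd(b,b^\#)$ are coprime. By Lemma A.2, the ranges of $\Delta_a$ and $\Delta_b$ meet in dimension $2E+1-d_a-d_b$. Adding the dimensions of the two kernels shows that
$$\mathcal A=\{(\dot a,\dot b):\Delta_a\dot a+\Delta_b\dot b=0\}$$
has dimension $2E+3$.

The map $D:\theta\mapsto(\dot a,\dot b)$ takes values in $\mathcal A$. Bézout's identity supplies a polynomial $B$ for Lemma A.3, so $\ker D$ lies in the span of the $E$ inner directions. Thus $\operatorname{rank}D\ge2E+3$, and
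$$\operatorname{range}D=\mathcal A.\tag{4}$$
Since $\dot f=2\Delta_a\dot a$, the range of $J$ is the intersection of the ranges of $\Delta_a$ and $\Delta_b$. ∎

### A.3 Conditioning: Theorem 4.1(ii)

**Lower bound.** Let $\delta>0$. We use Carleson's corona theorem in the following form, a case of Treil and Wick (2005, Theorem 0.1). If $p_1,p_2$ are analytic and $\delta^2\le|p_1|^2+|p_2|^2\le2$ on the disc, with $\delta\le1$, there are analytic $y_1,y_2$ with
$$y_1p_1+y_2p_2=1,\qquad\sqrt{|y_1|^2+|y_2|^2}\le K:=C_0\,\delta^{-2}\log(2/\delta).$$
We take $C_0\ge2$, so that $K\ge1$, and apply this to $(a,a^\#)$.

Given $u\in\mathcal T_E$, Lemma A.2 provides $\dot a$ with $a^\#\dot a+a\dot a^\#=h:=w^Eu/2$. For any such $\dot a$, put $\chi=y_1\dot a-y_2\dot a^\#\in H^\infty$. Then
$$\dot a=y_2h+a\chi,\qquad\dot a^\#=y_1h-a^\#\chi.\tag{5}$$
On the circle we have $\operatorname{Re}(\bar a\dot a)=u/4$ and $\bar ah=a^\#u/2$. So (5) gives
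$$|a|^2\operatorname{Re}\chi=\tfrac u4\operatorname{Re}(1-2a^\#y_2)=\tfrac u4\operatorname{Re}(ay_1-a^\#y_2).$$
Since $|a|=|a^\#|\ge\delta/\sqrt2$ there,
$$|\operatorname{Re}\chi|\le\frac{K|u|}{2\delta}\quad\text{almost everywhere on the circle.}\tag{6}$$

Adding $ita$ to $\dot a$, with $t$ real, preserves the equation and adds $it$ to $\chi$. We can thus make $\chi(0)$ real, and then $\|\chi\|_2\le\sqrt2\|\operatorname{Re}\chi\|_2$. By (5) and (6), $\|\dot a\|_2\le2K\delta^{-1}\|u\|_2$. Construct $\dot b$ in the same way from $-u$.

By (4), $(\dot a,\dot b)$ comes from a motion of the gates. Apply Lemma A.3 with $B=\operatorname{diag}(y_1,y_2)$. It gives $\theta$ with
$$J\theta=u,\qquad\max_l|\theta_l|\le12K^3\delta^{-1}\|u\|_2\le C_1\delta^{-8}\|u\|_2.\tag{7}$$
The lower bound follows from $|\theta|\le\sqrt{E+1}\max_l|\theta_l|$.

**Upper bound.** Let the margin be attained at $w_0=re^{ix_0}$. For either the diagonal or the off-diagonal pair $(p,q)$ of entries of $M$,
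$$|p(w_0)|^2+|q(w_0)|^2=\delta^2,\qquad w^E\dot f=2(p\dot q+q\dot p).$$
On $\mathcal T_E$ consider the functionals $\ell_\phi(u)=\operatorname{Re}\bigl(e^{-i(\phi+Ex_0)}(w^Eu)(w_0)\bigr)$. Expanding in Fourier coefficients gives $\|\ell_\phi\|^2=n_+\cos^2\phi+n_-\sin^2\phi$, where
$$n_+=r^{2E}+\tfrac12\sum_{k=1}^E(r^{E-k}+r^{E+k})^2\ \ge\ n_-=\tfrac12\sum_{k=1}^E(r^{E-k}-r^{E+k})^2 .$$
We use $\sigma_{\min}\le\max_{|\theta|=1}|\ell_\phi(J\theta)|/\|\ell_\phi\|$, and fix $|\theta|=1$.

*Case $r^E>1/2$.* Then $n_+\ge E/2$. The entries of $\dot M(w_0)$ are at most $\sqrt{E+1}$ in modulus, so $|\ell_0(J\theta)|\le2\sqrt2\,\delta\sqrt{E+1}$. Hence $\sigma_{\min}\le6\delta$.

*Case $r^E\le1/2$.* The terms with $k\ge E/2$ give
$$n_-\ge\tfrac18\sum_{j=0}^{\lfloor E/2\rfloor}r^{2j}\ge\frac1{16(1-r^2)}.$$
At $w_0$, for a unit vector $e$,
$$|Q_le|^2-|Q_{l+1}e|^2\ge(1-r^2)|P_-Q_{l+1}e|^2,\qquad|e^\dagger L_l|^2-|e^\dagger L_{l-1}|^2=(1-r^2)|e^\dagger L_lP_-|^2 .$$
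By telescoping, $\sum_{l=0}^E|P_-Q_le|^2$ and $\sum_{l=0}^E|e^\dagger L_lP_-|^2$ are each at most $2/(1-r^2)$.

Write $\Theta_l=i\theta_{l,X}I+\Theta_l'$. Then $\|\Theta_l'\|\le2|\theta_l|$ and $\Theta_l'=P_-\Theta_l'+P_+\Theta_l'P_-$. With $t=\sum_l\theta_{l,X}$, Cauchy–Schwarz bounds every entry of $\dot M(w_0)-itM(w_0)$ by $4\sqrt2/\sqrt{1-r^2}$.

The term $itM$ contributes $4it\,p(w_0)q(w_0)$ to $(w^E\dot f)(w_0)$. Choose $\phi$, independently of $\theta$, so that $\ell_\phi$ annihilates this contribution. Then $|\ell_\phi(J\theta)|\le16\delta/\sqrt{1-r^2}$, and $\sigma_{\min}\le64\delta$. ∎

### A.4 Radius and stability: Theorem 4.1(iii)

By the maximum principle, the entries of $M'-M$ have modulus below $\delta$ on the closed disc. If $a^\#(\zeta)=0$ there, then $|a(\zeta)|\ge\delta$, so $a'(\zeta)\neq0$. Since $a'a'^\#=aa^\#$, the polynomials $a'^\#$ and $a^\#$ vanish to the same order at $\zeta$. The same argument applies with $a$ and $a^\#$ exchanged.

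Thus $a'$ and $a$ have the same zeros in the closed disc and, by reflection, outside it. The same holds for $b$. The branches agree, and Lemma A.1 proves the first claim.

For the second claim let $u=g-f\ne0$. On the open set $\{\delta>0\}$ consider the conditions
$$J\theta=u,\qquad\max_l|\theta_l|<2C_1\delta^{-8}\|u\|_2 .$$
They are convex in $\theta$, and (7) solves them at each point. Since $J$ is smooth and onto and $\delta$ is continuous, each solution extends smoothly to a neighbourhood. A partition of unity gives a smooth vector field that satisfies them. Its integral curve from $\mathbf W$ realises $f+tu$ at time $t$.

Fix $w$ in the disc and put $\nu=(|a(w)|^2+|a^\#(w)|^2)^{1/2}$. By (5),
$$\nu\dot\nu=\operatorname{Re}\bigl((\bar ay_2+\overline{a^\#}y_1)h\bigr)+(|a|^2-|a^\#|^2)\operatorname{Re}\chi .$$
The maximum principle bounds $|h|$ by $\|u\|_\infty/2$. With (6), it bounds $|\operatorname{Re}\chi|$ by $K\|u\|_\infty/(2\delta)$. Hence, with $K$ and $\delta$ taken at time $t$,
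$$\Bigl|\frac d{dt}\log\nu\Bigr|\le\frac K\delta\|u\|_\infty\le C\delta(t)^{-4}\|u\|_\infty .$$
The same bound holds for $b$.

While $t\le1$ and $\delta(t)\ge\delta(0)/2$, the quantity $\log\delta$ therefore changes by at most $16Cc$. For small $c$ this is less than $\log2$. The curve thus stays in the compact set $\{\delta\ge\delta(0)/2\}$ and exists up to $t=1$. Integrating $\|\dot W_l\|=|\theta_l|$ finishes the proof. ∎

### A.5 The Haar density and the determinant: Theorem 4.1(iv)

For a submersion $N$, write $dv/dN$ for the Gelfand–Leray measure on its level sets, defined by $dv=(dv/dN)\,dN$. In Euclidean space it is surface measure divided by $\sqrt{\det N'N'^\top}$. It is invariant under changes of variables and can be formed one component of $N$ at a time. Take $N:\mathcal P_E^2\to\mathcal T_E$, $N(v)=|a|^2+|b|^2$.

**Lemma A.4 (Haar measure on states).** *$N$ is a submersion at the points of $\{N=1,\ v_0\ne0\}$. On this set, $dv/dN$ is $\pi^2(\pi/2)^E$ times the law of $v=M|0\rangle$ under Haar gates.*

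*Proof.* For $E=0$ the measure is half the surface measure of $S^3$, which has mass $\pi^2$.

Let $E\ge1$, and let $P$ project onto $v_0^\perp$. In polar coordinates, $dv_0=\pi|v_0|^2\,dP\,dv_0|_{\ker P}$, where $dP$ is the uniform probability measure on rank-one projections. The two top orthonormal coordinates of $N$ are the real and imaginary parts of $\sqrt2\,v_0^\dagger v_E$. Dividing by them replaces $dv_E$ by $(2|v_0|^2)^{-1}dv_E|_{\operatorname{ran}P}$.

The factors $|v_0|^2$ cancel. What remains is $\frac\pi2dP$ times Lebesgue measure on the subspace $\{v_0\in\ker P,\ v_E\in\operatorname{ran}P\}$. This subspace is the isometric image of $\mathcal P_{E-1}^2$ under $v=(I-P+wP)v'$, and $N(v)=N(v')$. By induction $N$ is a submersion, and
$$\frac{dv}{dN}=\frac\pi2\,dP\,\frac{dv'}{dN}.$$
The condition $v_0\neq0$ forces $v_0'\ne0$, and for each such $v'$ it excludes only one $P$.

The Haar law obeys the same recursion without the factor $\pi/2$. Indeed, take $P=W_EP_-W_E^\dagger$. Then $v'$ is the state of the shorter circuit with last gate $W_EW_{E-1}$. This gate is Haar distributed and independent of $W_E$. ∎

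The function $R_a^2R_b^2$ is a polynomial in the real coordinates of the gates, and it is nonzero when $a=b=1/\sqrt2$. So $\{\delta>0\}$ is dense and has full measure. Fix a point of it with $|\gamma_0|<1$. We compute the density of $f$ on its branch twice.

*Through the polynomials.* By Lemma A.2, $a\mapsto g_+=|a|^2$ is a submersion near the circle $\{e^{i\phi}a\}$. Its fibres there are circles of length $2\pi\|a\|_2$. Integrating over them turns $da$ into $\pi\,2^{-E}R_a^{-1}\,dg_+$. The same holds for $b$ and $g_-=|b|^2$. In particular the branch continues smoothly over a neighbourhood of $f$.

Dividing by $N=g_++g_-$ removes $dg_-$. Since $g_+=(1+f)/2$, we have $dg_+=2^{-2E-1}df$. The set $v_0=0$ lies over the null set $c_E=0$. By Lemma A.4 the density is
$$\frac{\pi^2\,4^{-E}\,2^{-2E-1}}{\pi^2(\pi/2)^ER_aR_b}=\frac1{2(8\pi)^ER_aR_b}.\tag{8}$$

*Through the gates.* In the metric given by $\theta$, each $\mathrm{SU}(2)$ is the unit sphere $S^3$, of volume $2\pi^2$. By Lemma A.1, the gates on this branch over one function form one gauge orbit.

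A gauge rotation fixes $\mathbf W$ exactly when $e^{is_{l+1}A_{l+1}}=W_le^{is_lA_l}W_l^\dagger$ for all $l$. As $|\gamma_0|<1$, the equation for $l=0$ forces $s_0=s_1\in\{0,\pi\}$, and then all $s_l$ agree. The stabiliser has two elements, so the orbit has volume $\frac12(2\pi)^{E+2}\sqrt{\det T}$. By the coarea formula the density is
$$\frac{\frac12(2\pi)^{E+2}\sqrt{\det T}}{(2\pi^2)^{E+1}\sqrt{\det JJ^\top}}=\frac{\sqrt{\det T}}{\pi^E\sqrt{\det JJ^\top}}.\tag{9}$$

The densities (8) and (9) are continuous, so they agree pointwise. This gives $\sqrt{\det JJ^\top}=2\cdot8^E\sqrt{\det T}\,R_aR_b$ on a dense set of gates, and by continuity everywhere. ∎

### A.6 The law of the branch: Theorem 5.1

The roots of $w^E(1\pm f)$ are simple for almost every $f$, because their discriminants are nonzero at $f=\frac12\cos Ex$. For such $f$, all branches have $\delta>0$ by (2).

**(i)** The density is (8). It is a product over $a$ and $b$, which gives independence. Cauchy's determinant formula reads
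$$\det\Gamma[S]=\frac{\prod_{j<k\in S}|r_j-r_k|^2}{\prod_{j,k\in S}|1-r_j\bar r_k|}.$$
With $V=\prod_{j<k}|r_j-r_k|$, equation (2) becomes $R(S)=G^EV^2/(\det\Gamma[S]\det\Gamma[S^c])$.

**(ii)** Borcea and Brändén (2008, Theorem 2.6) prove that, for $A$ positive definite and $B$ Hermitian, the polynomial $\sum_St^{|S|}\det A[S]\det B[S^c]$ has only real zeros. Take $A=B=\Gamma$, which is positive definite because its principal minors are positive.

The generating function of $k_a$ then has positive coefficients and $E$ real zeros, which must be negative. It therefore equals $\prod_j(1-p_j+p_jt)$ with $0<p_j<1$. The symmetry $S\leftrightarrow S^c$ gives $\sum p_j=E/2$, and Hoeffding's inequality gives the tail bound. By the inequality of arithmetic and geometric means, $k_a=0$ and $k_a=E$ each have probability at most $2^{-E}$. The same holds independently for $k_b$.

**(iii)** By (i), $\mathbb E[R_a\mid f]$ is the harmonic mean of the numbers $R(S)$, so it is at most their geometric mean. Each pair of indices is separated by half of the sets $S$. By (2), the geometric mean is
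$$\Bigl(R(\emptyset)\,G^E\prod_j(1-|r_j|^2)\Bigr)^{1/2}V\le G^{E/2}V.$$
Here $R(\emptyset)\le\|a\|_2^{2E}\le1$ by Hadamard's inequality for the Sylvester matrix.

Let $n(t)=\#\{j:|r_j|<e^{-t}\}$. Bounding each term of the Vandermonde determinant by the largest one gives
$$V\le E!\prod_{j<k}\max(|r_j|,|r_k|)=E!\,\exp\Bigl(-\int_0^\infty\binom{n(t)}2dt\Bigr).$$

We have $0<\epsilon<1$. Define $y>0$ by $e^{-my}=\epsilon$. The $m$ lowest coefficients of $w^E(1+f)/2$ have norm $\epsilon/2$, and all its coefficients together have norm at most one. Its root mean square on $|w|=e^{-y}$ is therefore at most $\sqrt{5/4}\,\epsilon\le1.2\,\epsilon$. Jensen's formula gives $G\prod_j\max(e^{-y},|r_j|)\le1.2\,e^{-my}$, that is,
$$\int_0^y(n(t)-m)\,dt\ge-\log(1.2/G).$$

For integers $n$ we have $\binom n2\ge\binom m2+m(n-m)$. Integrating over $[0,y]$ yields $V\le E!\,\epsilon^{(m-1)/2}(1.2/G)^m$. Since $m\le E/2$ and $G\le1$,
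$$\mathbb E[R_a\mid f]\le E!\;1.2^{E/2}\,\epsilon^{(m-1)/2}.$$
The same bound holds for $b$. By independence, Theorem 4.1(iv) and $\det T\le2^E$,
$$\mathbb E\bigl[\sqrt{\det JJ^\top}\mid f\bigr]\le2^{7E/2+1}\,1.2^E\,E!^2\,\epsilon^{m-1}\le(4E)^{2E+1}\epsilon^{m-1}.$$
Apply Markov's inequality with the factor $2^{2E+1}$ and take $(2E+1)$-th roots. ∎

### A.7 Several inputs: Theorem 6.1

Let input $i$ occur $n_i$ times. Put $M=W_n\Lambda(w_{i_n})\cdots\Lambda(w_{i_1})W_0$, and define $\#$ with the monomial $\prod_iw_i^{n_i}$ in place of $w^E$. The formulas of Section 3 for $M$, $aa^\#$ and $bb^\#$ carry over.

*Irreducibility.* The reducible forms of multidegree $(n_i)$, together with zero, form a closed algebraic set. Indeed, they are a finite union of cones over images of products of projective spaces. So $a$ is irreducible of full multidegree for almost all gates once this holds for one choice.

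Relabel so that $i_1=1$. Take $W_1=e^{i\pi Y/4}$ and all other gates equal to $I$. Then
$$a=\ell_0(w_1)+\ell_1(w_1)\,w_1^{n_1-1}w_2^{n_2}\cdots w_d^{n_d},$$
where $\ell_0,\ell_1$ are nonzero multiples of $1+w_1$ and $1-w_1$, in some order. As a polynomial in $w_2$ this is primitive and Eisenstein at $\ell_0$. It is therefore irreducible, and it has full multidegree. Replacing $W_n$ by $iXW_n$ transfers the conclusion to $b$.

Setting all inputs equal gives a one-input circuit, which almost surely has positive margin. So almost surely $a$ is not proportional to $a^\#$, nor $b$ to $b^\#$. We may also assume that all entries of all middle gates are nonzero in the basis $|\pm\rangle$.

*Four candidates.* Another realisation has $a'a'^\#=aa^\#$. Unique factorisation and the degree bounds make $a'$ a unit multiple of $a$ or of $a^\#$. The same holds for $b'$. This leaves four distinct candidate branches.

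The map $W_l\mapsto Z\overline{W_l}Z$ keeps the word and sends $(a,b)$ to $(a^\#,-b^\#)$. Transposing the circuit reverses the word and sends $(a,b)$ to $(a,-b^\#)$. So two candidates are realised with the given word and two with its reverse. In all four circuits the middle gates have nonzero entries in the basis $|\pm\rangle$.

*The matrix determines the word.* Suppose such a circuit, with word $i_1\cdots i_n$, has the same $M$ as a circuit with word $i_1'\cdots i_n'$. Comparing determinants shows that the words contain the same letters. Put $i=i_n'$. On $w_i=0$ the range of $M$ lies in the fixed line $\mathbb CW_n'|+\rangle$.

If $i\neq i_n$, let $j<n$ be the last position with $i_j=i$. Set $w_i=0$ and all other variables equal to $t$. Then $M$ is the column
$$y(t)=W_n\Lambda(t)\cdots\Lambda(t)W_j|+\rangle$$
times a row that is nonzero at $t=0$. So $y(t)$ lies in a fixed line. But its constant and leading coefficients are nonzero multiples of $W_n|+\rangle$ and $W_n|-\rangle$, a contradiction.

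Hence $i_n'=i_n$. Strip one layer as in Lemma A.1 and repeat. The words agree, and the gates differ by inner rotations.

The first two candidates are therefore one gauge orbit each. The other two occur exactly when the word is a palindrome, and are then one orbit each. Conjugation, and transposition in the palindromic case, are isometries of $\mathrm{SU}(2)^{n+1}$ that preserve the realised function. They therefore preserve $JJ^\top$. ∎
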